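# Learning the Step Size Squares the Error of Binary Model Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Binarization-Aware Training (FedBAT) lets each client learn a one-bit model update and its step size by straight-through gradient descent. However, its existing analysis switches step-size learning off, so it does not say what the method computes or how much learning gains. We answer both questions for a least-squares client with $n$ samples and $d\gg n$ parameters, in the limit of a small learning rate and with a slowly learned step size. For Gaussian features, the best way to choose signs from the trained update leaves a relative loss of about $(\pi/2-1)(n-1)/d$, and the previously analyzed variant cannot improve this order. FedBAT reaches the order $(n/d)^2$. When $n^2=o(d)$, it converges to a point asymptotic to the minimum $\ell_\infty$-norm interpolant, and we find the asymptotic law of its final loss, whose mean is $\pi(n^2-1)/(3d^2)$. We also give an explicit guarantee for deterministic data.

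## 1. Introduction

Clients in federated learning (FL) often reduce their uplink traffic by sending one sign per parameter and a common magnitude, called the step size. Usually the signs are computed after local training has ended. Li et al. (2024) proposed FedBAT, which places a stochastic binarizer inside local training and learns both the update and the step size with a straight-through estimator (STE). In their experiments it is clearly more accurate than post-training binarization.

Their convergence theorems do not explain this advantage. They concern a variant whose step size is reset to the $\ell_\infty$-norm of the update, and binarization enters them only as extra variance. The authors suggest in their Remark 3 that learning the step size should reduce the variance constant. The other STE analyses known to us also do not learn the grid (Section 5).

In this paper, we ask: **which binary update does FedBAT's step-size derivative select, and how much better is it than an update binarized after training?** We find that the derivative changes the order of the error. Rounding noise pushes the step size down and clipping error pushes it up. At the balance point almost every coordinate is clipped, and hence noiseless, while the data are still fitted almost exactly.

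Our contributions are as follows.

- We determine the error of the best post-training choice of signs, which has order $n/d$. We show that the previously analyzed variant cannot beat this order.
- We prove a guarantee for the learned step size on deterministic data, with explicit conditions on the hyperparameters.
- For Gaussian data and FedBAT's own initialization, we prove that the error reaches the order $(n/d)^2$ whenever $n=o(d)$.
- For $n^2=o(d)$, we identify the limit point and the asymptotic law of its error. In this range the order $(n/d)^2$ is exact.

## 2. Preliminaries

We study one client in one round, with one step size. The loss of a model update $z\in\mathbb R^d$ is
$$f(z)=\tfrac12\|Az-b\|^2 .$$
Here $A\in\mathbb R^{n\times d}$ has full row rank, and $b$ is the residual of the global model on the client's data. We normalize $\|b\|=1$. The columns of $A$ are $a_i$, and $h_i=\|a_i\|^2$. Full-precision training from zero converges to $m=A^+b$, which has zero loss.

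FedBAT keeps a latent update $x$ and a step size $\alpha$. Let $y=\operatorname{clip}(x,\alpha)$ be the projection of $x$ onto $[-\alpha,\alpha]^d$. The binary update $S\in\{\pm\alpha\}^d$ has independent coordinates and mean $y$. With $p_i=\mathbf 1\{|x_i|\le\alpha\}$, the surrogate derivatives of Li et al. (2024, Eqs. 8–9) are
$$\partial S_i/\partial x_i=p_i,\qquad \alpha\,\partial S_i/\partial\alpha=S_i-p_ix_i .$$
They write $\alpha=\alpha_0e^{\rho\alpha_e}$ and train $\alpha_e$. Thus, with $\theta=\log\alpha$ and learning rate $\eta$, a local step is
$$x\leftarrow x-\eta\,p\odot\nabla f(S),\qquad \theta\leftarrow\theta-\eta\rho^2\langle\nabla f(S),\,S-p\odot x\rangle. \tag{1}$$
We let the full-precision warm-up run to convergence. Their initialization is then
$$x(0)=m,\qquad \alpha(0)=\alpha_0=\|m\|_1/d. \tag{2}$$

## 3. Methodology

### 3.1 Motivations and Objectives

We measure an upload by the fraction of the local loss that it leaves. Averaging over the final binarization, this fraction is
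$$\mathcal E=\mathbb E\|AS-b\|^2=\|r\|^2+V,\qquad r=b-Ay,\qquad V=\sum_i h_i(\alpha^2-y_i^2).$$
There are two obstacles to bounding it. Iteration (1) is not stochastic gradient descent on $\mathcal E$. Moreover, a clipped coordinate receives no gradient even when its sign is wrong, so there are many poor stationary points.

### 3.2 Mean Dynamics of Learnable Binarization

Put $\gamma=\rho^2$ and $v=A^\top r$. Since $\nabla f(S)=-v+A^\top A(S-y)$, we have $\mathbb E\langle\nabla f(S),S-y\rangle=V$. The mean of (1) is therefore an Euler step for
$$\dot x_i=p_iv_i,\qquad \dot\theta=\gamma(U-V),\qquad U=\sum_i(1-p_i)y_iv_i. \tag{3}$$

A **trajectory** is a locally Lipschitz curve $(x,\theta)$ that satisfies (3) almost everywhere. We require $p_i=1$ if $|x_i|<\alpha$ and $p_i=0$ if $|x_i|>\alpha$, and we allow any $p_i\in[0,1]$ if $|x_i|=\alpha$. Trajectories need not be unique, and our results hold for all of them.

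**Lemma 1.** *Fix $A,b,\rho$, an initial state and $T<\infty$. Interpolate the iterates of (1), placing step $j$ at time $j\eta$. As $\eta\to0$, their uniform distance on $[0,T]$ to the set of trajectories tends to zero in probability.*

**Lemma 2.** *Let $G(y,\alpha)=\langle r,Ay\rangle-V$. Along every trajectory, almost everywhere,*
$$\frac{d}{dt}\|r\|^2=-2\|\dot x\|^2-2\gamma U(U-V)\le-2\|\dot x\|^2+\frac\gamma2V^2, \tag{4}$$
$$\frac d{dt}\Big(\frac\theta\gamma+\frac12\|x\|^2\Big)=G(y,\alpha). \tag{5}$$

## 4. Convergence Analysis

We first bound the methods that do not learn the step size, and then turn to FedBAT. The proofs are in the appendices.

**Notations.** $A_F$ is the submatrix of columns in $F$, and $\|A\|$ is the operator norm. "With high probability" means with probability tending to one as $d\to\infty$. The symbols $o_P$ and $O_P$ have their usual meaning.

**Assumption 1.** *The entries of $A$ are independent $N(0,1)$, the unit vector $b$ is fixed, and $2\le n=o(d)$.*

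**Theorem 1.** *Let Assumption 1 hold.*

*(a) Let $s\in\{\pm1\}^d$ be any function of $m$ and of independent randomness. There is a variable $Y\sim\mathrm{Beta}(\frac{n-1}2,\frac{d-n}2)$, of mean $\frac{n-1}{d-1}$, such that*
$$\min_{\alpha}\|\alpha As-b\|^2\ge\Big(\frac\pi2-1-o_P(1)\Big)Y .$$
*The choice $s=\operatorname{sign}(m)$ attains this bound.*

*(b) There is an absolute $c>0$ such that, with high probability, $\mathcal E\ge cn/d$ for every $x$ in the row space of $A$ with $\alpha=\|x\|_\infty$.*

*(c) With $\rho=0$ and initialization (2), every state has $\mathcal E\ge(1-2/\pi)^2-o_P(1)$.*

**Remark 1.** Part (a) allows the step size to be tuned on the local data after the signs are chosen. Part (b) covers every iterate of the variant analyzed by Li et al. (2024), at any learning rate. That variant never clips, so its iterates stay in the row space.

The next theorem needs no randomness. For $n\le k\le d$, let $H_k$ be the sum of the $k$ largest $h_i$, and let
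$$\sigma_k^2=\min_{|K|=k}\lambda_{\min}(A_KA_K^\top).$$

**Theorem 2.** *Suppose that at time $t_1$ a trajectory has step size $\alpha_1$, and that*
$$\max\{\|r(t_1)\|^2,\ 9\alpha_1^2H_k\}\le\Lambda\le\tfrac14 .$$
*Put $D=3\alpha_1\sqrt d\,\|A\|$ and $T=1/(2\rho^2\Lambda)$. If $0<\rho^2\le2\sigma_k^2\Lambda^2/D^6$, then*
$$\frac1T\int_{t_1}^{t_1+T}\mathcal E\,dt\le(4+2\log D)\,\Lambda .$$

**Remark 2.** Take $x=m$ and $\alpha_1=\|m\|_\infty$, so that $r=0$. Immediate stochastic binarization costs $\sum_ih_i(\alpha_1^2-m_i^2)$, a sum over all $d$ columns. The bound of Theorem 2 involves only $k$ columns. If the columns are in general position, $k=n$ is allowed.

Initialization (2) is harder to treat, because its cube is too small to fit the data. We show that the step size first grows to the right value.

**Theorem 3.** *Let Assumption 1 hold, and put $\Lambda=Cn(n+\log d)/d^2$ for a large absolute constant $C$. With high probability there is $\rho_0(A,b)>0$ with the following property. For $0<\rho<\rho_0$, every trajectory started at (2) has a time $t_1$ such that the average of $\mathcal E$ over $[t_1,\,t_1+1/(2\rho^2\Lambda)]$ is at most $12\Lambda$.*

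Let $y^*$ minimize $\|y\|_\infty$ subject to $Ay=b$, and let $\alpha^*=\|y^*\|_\infty$.

**Theorem 4.** *Let Assumption 1 hold with $n^2=o(d)$. With high probability there are $\rho_0(A,b)>0$ and a pair $(\bar y,\bar\alpha)$ with the following properties.*

*(a) For every $0<\rho<\rho_0$, we have $(y(t),\alpha(t))\to(\bar y,\bar\alpha)$, uniformly over the trajectories started at (2).*

*(b) Exactly $n-1$ coordinates of $\bar y$ differ from $\pm\bar\alpha$. Moreover, $\|\bar y-y^*\|_\infty=o_P(\alpha^*)$ and $\bar\alpha/\alpha_0=\pi/2+o_P(1)$.*

*(c) The limiting error is $\bar{\mathcal E}=(1+o_P(1))\,Z/d^2$, where the law of $Z$ is within total variation distance $o(1)$ of the law of*
$$\frac\pi2\sum_{i=1}^{n-1}X_i(1-u_i^2).$$
*Here the $X_i\sim\chi^2_{n+1}$ and $u_i\sim\mathrm{Unif}[-1,1]$ are independent. This law has mean $\pi(n^2-1)/3$.*

**Remark 3.** If $n\to\infty$ and $n^2=o(d)$, both errors concentrate:
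$$\text{best post-training signs: }\Big(\frac\pi2-1\Big)\frac nd,\qquad\qquad\text{FedBAT: }\frac\pi3\Big(\frac nd\Big)^2 .$$
Theorem 3 for $n\ge\log d$, together with Theorem 4 for smaller $n$, gives the upper bound of order $(n/d)^2$ for all $n=o(d)$. By Lemma 1, these conclusions transfer to iteration (1) as $\eta\to0$.

**Remark 4.** For an input $A^\top\mu$ in the span of the client's features, $\mathbb E\langle A^\top\mu,S-m\rangle^2\le\|\mu\|^2\mathcal E$. The upload therefore also imitates the full-precision update for other clients whose features lie in this span. We claim no gain outside it.

## 5. Related Work

### 5.1 Communication-Efficient Federated Learning

Sign compression (Bernstein et al., 2018) and its stochastic versions choose the signs from the vector being compressed. Applied to $m$, they fall under Theorem 1(a). The constant $\pi/2-1$ is familiar from one-bit estimation of randomly rotated vectors (Vargaftik et al., 2021).

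Representations of small $\ell_\infty$-norm were proposed for quantization by Lyubarskii and Vershynin (2010) and used in FL by Caldas et al. (2018). It is known that a minimum $\ell_\infty$-norm solution generically has at most $n-1$ unsaturated entries (Studer et al., 2014). The scale factor $\sqrt{2/\pi}$ appears in one-bit precoding (Sohrabi et al., 2018). These works compute their representations deliberately. We show that FedBAT finds one implicitly, and we derive the law of its unsaturated entries.

### 5.2 Binarization

FedBAT's step-size derivative is a stochastic version of that of LSQ (Esser et al., 2020). Jain et al. (2020) explain such derivatives as trading range against precision. Qiu et al. (2023) use gradients through a noise scale as a form of norm decay.

The STE guarantees of Li et al. (2017), Jeong et al. (2025) and Ichikawa et al. (2025) use a fixed grid. Two recent results are closest to ours. Li, Ma and Cui (2026) prove that STE training can return to a low-loss basin that post-training quantization has left, under geometric assumptions on the basin. Eamaz (2026) proves that a last layer at rest is optimal within the range of the grid, and bounds the average excess loss by the squared grid spacing. Both keep the grid fixed. With a learned scale, we obtain a separation in rate, an explicit limit point and an exact constant.

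Rounding at a vertex of a polytope goes back to Beck and Fiala (1981). Discrepancy ideas underlie the data-aware quantizers of Lybrand and Saab (2021) and Chee et al. (2025). Such methods read $A$ when choosing signs, so Theorem 1(a) does not apply to them, and we do not claim that FedBAT beats them.

## 6. Conclusion

On an overparameterized least-squares client, FedBAT's step-size derivative lowers the relative error from order $n/d$ to order $(n/d)^2$. The variant with a prescribed $\ell_\infty$ step size provably misses this gain.

Our results concern one round and a vanishing learning rate. The threshold $\rho_0$ in Theorems 3 and 4 is not quantified, and convergence of the last iterate is proved only for $n^2=o(d)$. Large $\rho$, nonlinear models and multiple rounds remain open.

## References

- Beck, Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.
- Benaïm, Hofbauer, Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 2005.
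- Bernstein et al. signSGD. *ICML*, 2018.
- Caldas et al. Expanding the reach of federated learning by reducing client resource requirements. arXiv:1812.07210, 2018.
- Chee et al. DiscQuant. arXiv:2501.06417, 2025.
- Davidson, Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- Eamaz. What does straight-through SGD converge to? arXiv:2612.41547, 2026.
- Esser et al. Learned step size quantization. *ICLR*, 2020.
- Ichikawa, Kashiwamura, Sakata. High-dimensional learning dynamics of quantized models with straight-through estimator. arXiv:2510.10693, 2025.
- Jain et al. Trained quantization thresholds. *MLSys*, 2020.
- Jeong, Xin, Yin. Beyond discreteness. arXiv:2505.18113, 2025.
- Ledoux, Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- H. Li et al. Training quantized nets: a deeper understanding. *NeurIPS*, 2017.
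- H. Li, Ma, Cui. Understanding quantization-aware training. arXiv:2606.09012, 2026.
- S. Li et al. FedBAT: communication-efficient federated learning via learnable binarization. *ICML*, 2024.
- Lybrand, Saab. A greedy algorithm for quantizing neural networks. *JMLR*, 2021.
- Lyubarskii, Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 2010.
- Qiu et al. RAND: robustness aware norm decay. arXiv:2305.15536, 2023.
- Schneider, Weil. *Stochastic and Integral Geometry*. Springer, 2008.
- Sohrabi, Liu, Yu. One-bit precoding and constellation range design. arXiv:1802.04206, 2018.
- Studer, Goldstein, Yin, Baraniuk. Democratic representations. arXiv:1401.3420, 2014.
- Vargaftik et al. DRIVE: one-bit distributed mean estimation. *NeurIPS*, 2021.

## A. Proofs of Lemmas 1 and 2

**Proof of Lemma 2.** If $|x_i|<\alpha$, then $\dot y_i=\dot x_i$. If $|x_i|>\alpha$, then $\dot y_i=\dot\theta y_i$. At almost every time with $|x_i|=\alpha$, both equalities hold. Hence $\dot y_i=p_i\dot x_i+(1-p_i)\dot\theta y_i$ in all cases, and
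$$\tfrac{d}{dt}\|r\|^2=-2\langle v,\dot y\rangle=-2\|\dot x\|^2-2\dot\theta U.$$
This gives (4). Since $\dot x_i\ne0$ implies $x_i=y_i$, we also have $U=\langle r,Ay\rangle-\langle\dot x,x\rangle$, which gives (5). ∎

**Proof of Lemma 1.** We use the standard compactness argument (cf. Benaïm et al., 2005). Since $G\le\langle r,b\rangle-\|r\|^2\le1/4$, identity (5) bounds $\alpha$ on $[0,T]$. The velocities in (3) are then bounded, so all trajectories remain in a fixed ball of $(x,\theta)$-space.

Stop (1) when it leaves a larger ball. Each increment is $\eta$ times the sum of the drift (3) and a bounded martingale difference. By Doob's inequality, the accumulated noise is at most $\eta^{1/4}$ with probability tending to one.

Take any sequence of such paths with $\eta\to0$. A subsequence converges uniformly, and its indicators $p$ converge weak-* in $L^\infty$. The drift is affine in $p$ with continuous coefficients, so the limit satisfies (3) up to the limiting stopping time. Where the limit has $|x_i|\ne\alpha$, uniform convergence forces the required value of $p_i$. The limit is thus a trajectory, and it cannot reach the boundary of the larger ball. ∎

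## B. Proof of Theorem 1

### B.1 Additional Notation

Let $c_0=\sqrt{2/\pi}$ and $\nu(\mu)=\|A^\top\mu\|_1-c_0d\|\mu\|$. Write $z_\perp$ for the component of $z\in\mathbb R^d$ orthogonal to $m$.

We use two standard Gaussian estimates. First, all singular values of $A$ are $\sqrt d+O_P(\sqrt n)$ (Davidson and Szarek, 2001). Second, with high probability $\sum_ih_i\le2nd$ and $\max_ih_i\le\bar h:=C_0(n+\log d)$, for an absolute $C_0$.

The direction of $m$ is uniform, and $d\|m\|^2\to1$. Hence the empirical law of the numbers $dm_i$ tends to $N(0,1)$, together with its first two absolute moments. In particular, $d\alpha_0\to c_0$. Limits of random quantities are in probability.

### B.2 Key Lemmas

**Lemma 3.** *For fixed $\mu'$ and $t>0$,*
$$\mathbb E\sup_{\|\mu-\mu'\|\le t}|\nu(\mu)-\nu(\mu')|\le4t\sqrt{nd}.$$
*In particular, $\|A^\top\mu\|_1=(c_0+o_P(1))\,d\|\mu\|$ uniformly in $\mu$.*

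**Lemma 4.** *Let $z$ be a function of $m$ and of independent randomness. There is $Y\sim\mathrm{Beta}(\frac{n-1}2,\frac{d-n}2)$ such that*
$$\|Az_\perp\|^2=(1+o_P(1))\,dY\|z_\perp\|^2,\qquad|\langle b,Az_\perp\rangle|\le o_P(1)\|Az_\perp\|.$$

### B.3 Completing the Proof of Theorem 1

(a) We have $As=\langle m,s\rangle\|m\|^{-2}b+As_\perp$. By Lemma 4,
$$|\cot\angle(As,b)|=(1+o_P(1))\,|\cot\angle(s,m)|\,Y^{-1/2}+o_P(1).$$
The quantity $|\cot\angle(s,m)|$ is largest at $s=\operatorname{sign}(m)$. There the squared cosine is $\|m\|_1^2/(d\|m\|^2)\to2/\pi$. The claim follows from $Y\to0$ and
$$\min_\alpha\|\alpha As-b\|^2=\frac1{1+\cot^2\angle(As,b)} .$$

(b) By Lemma 3, every $x$ in the row space satisfies $\|x\|_1\le(c_0+o_P(1))\sqrt d\,\|x\|$. With $\alpha=\|x\|_\infty$, this gives $\sum_i(\alpha-|x_i|)\ge d\alpha/5$, because $c_0<4/5$.

For a small absolute $c_1>0$, with high probability at most $d/10$ of the $h_i$ are below $c_1n$. Therefore
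$$V\ge\alpha\sum_ih_i(\alpha-|x_i|)\ge\frac{c_1nd\alpha^2}{10}\ge\frac{c_1n}{20d}\|Ax\|^2 .$$
If $\|Ax\|\ge1/2$, we are done. Otherwise $\|r\|^2\ge1/4$.

(c) Whenever $\|y\|_\infty\le\alpha_0$,
$$\|r\|\ge\langle r,b\rangle\ge1-\alpha_0\|A^\top b\|_1\to1-2/\pi. \tag{6}$$
This proves the theorem. ∎

### B.4 Deferred Proofs of Key Lemmas

**Proof of Lemma 3.** Apply symmetrization, followed by the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) for the contractions $w\mapsto|a_i^\top\mu'+w|-|a_i^\top\mu'|$. Each step costs a factor 2. The resulting bound is $4t\,\mathbb E\|\sum_i\pm a_i\|\le4t\sqrt{nd}$. Taking $\mu'=0$ gives the last claim. ∎

**Proof of Lemma 4.** Rotate so that $b=e_1$, and let $A'$ consist of the last $n-1$ rows. Then $A'm=0$. The first row equals $m/\|m\|^2+A'^\top w$, where $\|A'^\top w\|^2\sim\chi^2_{n-1}$. Thus $\|w\|\to0$ and
$$Az_\perp=(\langle w,A'z_\perp\rangle,\ A'z_\perp).$$
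Let $\Pi$ project onto the row space of $A'$, so that $\|A'z_\perp\|^2=(1+o_P(1))\,d\|\Pi z_\perp\|^2$. Given $m$, this row space is a uniform $(n-1)$-dimensional subspace of $m^\perp$, by rotation invariance. Hence $Y=\|\Pi z_\perp\|^2/\|z_\perp\|^2$ has the stated law. The case $z_\perp=0$ is trivial. ∎

## C. Proof of Theorem 2

Shift time so that $t_1=0$. While $\alpha\le3\alpha_1$, we have $|U|\le D\|r\|$ and $V\le D^2$. By (4),
$$\tfrac d{dt}\|r\|^2+\gamma U^2=-2\|\dot x\|^2-\gamma U^2+2\gamma UV.$$
We bound the right side in two cases.

- If fewer than $k$ coordinates have $|x_i|<\alpha$, then $V\le\Lambda$. The right side is at most $\gamma V^2\le\gamma\Lambda^2$.
- Otherwise $\|\dot x\|\ge\sigma_k\|r\|$. The right side is at most $-2\sigma_k^2\|r\|^2+2\gamma D^3\|r\|\le\gamma^2D^6/(2\sigma_k^2)\le\gamma\Lambda^2$.

Thus, for $t\le T$ and until $\alpha$ reaches $3\alpha_1$,
$$\|r(t)\|^2+\gamma\int_0^tU^2\le\frac{3\Lambda}2,\qquad \gamma\int_0^t|U|\le\sqrt{\gamma T\cdot\frac{3\Lambda}2}<1 .$$
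Since $\dot\theta\le\gamma U$ and $e<3$, the step size does not reach $3\alpha_1$ by time $T$.

Also $\|r\|^2\le3/8$, so $\alpha\sqrt d\,\|A\|\ge\|Ay\|\ge1/3$. This gives $\theta(0)-\theta(T)\le\log D$. Consequently
$$\gamma\int_0^TV=\gamma\int_0^TU+\theta(0)-\theta(T)\le1+\log D.$$
Divide by $\gamma T=1/(2\Lambda)$ and add $\|r\|^2\le3\Lambda/2$. ∎

## D. Proof of Theorem 3

### D.1 Additional Notation

A coordinate stays frozen until the step size first reaches $|m_i|$. For a level $\beta\ge\alpha_0$, we therefore define
$$K_\beta=\{y\in[-\beta,\beta]^d:\ y_i=\beta\operatorname{sign}(m_i)\text{ whenever }|m_i|>\beta\}.$$
Let $K_\beta^-\subseteq K_\beta$ be defined in the same way with the condition $|m_i|\ge\beta$. Put
$$\Phi(\alpha_0)=\|b-A\operatorname{clip}(m,\alpha_0)\|^2,\qquad \Phi(\beta)=\min_{y\in K_\beta^-}\|b-Ay\|^2\quad(\beta>\alpha_0),$$
$$\mathcal C_\beta=\{y\in K_\beta:\|b-Ay\|^2\le\Phi(\beta)\}.$$
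The function $\Phi$ is upper semicontinuous. Indeed, $(\beta'/\beta)K_\beta^-\subseteq K_{\beta'}^-$ for $\beta'$ near $\beta$, and $\operatorname{clip}(m,\alpha_0)\in K^-_{\alpha_0}$.

### D.2 Key Lemmas

**Lemma 5 (Growth of the step size).** *Fix $A,b$ and $\beta_1\ge\alpha_0$. Suppose that $G(y,\beta)>0$ for all $\beta\in[\alpha_0,\beta_1]$ and $y\in\mathcal C_\beta$. Let $\varepsilon>0$. For all small $\gamma$, every trajectory from (2) reaches, within time $O(1/\gamma)$, a state with*
$$\beta_1<\alpha\le\beta_1+\varepsilon,\qquad\|r\|^2\le\Phi(\alpha)+\varepsilon .$$

**Lemma 6 (Geometry of the reachable sets).** *Under Assumption 1, the following hold with high probability.*

*(a) $G(y,\alpha_0)>0$ for all $y\in\mathcal C_{\alpha_0}$.*

*(b) For each $\beta\in[\alpha_0,15/d]$, the set $AK_\beta$ contains a ball of radius $0.07\,\beta d$ centered at $\tau b$, for some $\tau\in[0,1]$.*

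### D.3 Completing the Proof of Theorem 3

Let $\psi(\beta)=\operatorname{dist}(b,AK_\beta)$, a right-continuous function. Let $\psi_0=C_1(n+\sqrt{\log d})/d$ for a large absolute $C_1$, and put
$$\beta_*=\inf\{\beta\ge\alpha_0:\psi(\beta)\le\psi_0\}.$$
By (6) and Lemma 6(b), we have $\alpha_0<\beta_*\le15/d$.

The $|m_i|$ are almost surely distinct, so $K_\beta^-$ fixes at most one more coordinate than $K_\beta$. Hence, for $\alpha_0<\beta\le\beta_*$,
$$\Phi(\beta)^{1/2}\le\psi(\beta)+J,\qquad J=30\sqrt{\bar h}/d. \tag{7}$$

Fix $\beta\in(\alpha_0,\beta_*)$ and write $\psi=\psi(\beta)\in(\psi_0,1]$. The projection of $b$ onto $AK_\beta$ is $b-\psi\mu$ for a unit vector $\mu$. This point maximizes $\langle\mu,\cdot\rangle$ over $AK_\beta$, so Lemma 6(b) gives
$$\langle\mu,b\rangle-\psi\ge\tau\langle\mu,b\rangle+0.05 .$$
Since $\tau\in[0,1]$, it follows that $\langle\mu,b\rangle>0$, and then that $\langle\mu,b\rangle-\psi\ge0.05$.

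For $y\in\mathcal C_\beta$, the projection inequality and (7) give
$$\|r-\psi\mu\|^2\le\|r\|^2-\psi^2\le3\psi J .$$
Also $V\le\beta^2\sum_ih_i\le450n/d$. Therefore
$$G=\langle r,b\rangle-\|r\|^2-V\ge0.05\psi-\sqrt{3\psi J}-3\psi J-450\,n/d>0,$$
provided $C_1$ and $d$ are large.

Together with Lemma 6(a), this lets us apply Lemma 5 with $\beta_1$ just below $\beta_*$ and with $\varepsilon$ small. By (7), $\Phi(\beta_*)\le4\psi_0^2$. Upper semicontinuity then gives a time $t_1$ with $\|r\|^2\le5\psi_0^2$ and $\alpha\le16/d$.

Finally, apply Theorem 2 with $k=n$. We have $\sigma_n>0$ almost surely, $H_n\le n\bar h$ and $D\le50$. Its hypotheses hold for small $\rho$, and $4+2\log50<12$. ∎

### D.4 Deferred Proofs of Key Lemmas

**Proof of Lemma 5.** Constants in this proof may depend on $A,b,\beta_1,\varepsilon$, but not on $\gamma$ or on the trajectory.

Let $M(t)=\max_{t'\le t}\alpha(t')$. Clipped coordinates do not move. Hence, if either $|m_i|>M(t)$ or $|x_i(t)|>M(t)$, then $x_i(t)=m_i$. In particular, $x$ is bounded while $M$ is bounded.

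There are $\kappa>0$ and $\varepsilon_1\in(0,\varepsilon]$ such that $G(y,\alpha)\ge\kappa$ whenever the following hold for some $\beta\in[\alpha_0,\beta_1]$:

- $|\alpha-\beta|\le\varepsilon_1$ and $\|y\|_\infty\le\alpha$;
- $y_i=\alpha\operatorname{sign}(m_i)$ whenever $|m_i|>\beta+\varepsilon_1$;
- $\|r\|^2\le\Phi(\beta)+2\varepsilon_1$.

Otherwise, compactness and the upper semicontinuity of $\Phi$ would produce a point of some $\mathcal C_\beta$ with $G\le0$.

Call a time a *checkpoint* if $\alpha=M$ and $\|r\|^2\le\Phi(\alpha)+\varepsilon_1$. Time zero is a checkpoint. Let $t_0$ be a checkpoint with $\alpha(t_0)\le\beta_1$.

While $\alpha\le\beta_1+\varepsilon$, we have $|\dot\theta|\le C\gamma$ and, by (4), $\frac d{dt}\|r\|^2\le-2\|\dot x\|^2+C\gamma$. So there is a constant $\ell>0$ such that on $I=[t_0,t_0+\ell/\gamma]$ the step size moves by at most $\varepsilon_1$ and $\|r\|^2$ grows by at most $\varepsilon_1$. Thus $G\ge\kappa$ on $I$, and $\int_I\|\dot x\|^2\le C$.

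By (5), $\theta$ rises over $I$ by at least $\kappa\ell-C\gamma\ge\kappa\ell/2$. Its running maximum has speed at most $C\gamma$. Consequently the times in $I$ at which
$$\alpha=M,\qquad\dot\theta>0,\qquad\theta\ge\theta(t_0)+\kappa\ell/4$$
have measure at least $\kappa\ell/(4C\gamma)$. We can therefore choose such a time with $\|\dot x\|^2\le C'\gamma$, avoiding any given null set.

At this time, let $y^\circ\in K^-_\alpha$ attain $\Phi(\alpha)$. We claim that $(1-p_i)v_i(y_i^\circ-y_i)\le0$ for every $i$.

- If $|x_i|<\alpha$, then $p_i=1$.
- If $|x_i|>\alpha=M$, then $x_i=m_i$, and so $y_i^\circ=y_i$.
- If $|x_i|=\alpha$, then $p_iv_i=\dot\theta y_i$. Hence $v_i$ has the sign of $y_i$, while $|y_i^\circ|\le|y_i|$.

By convexity,
$$\|r\|^2-\Phi(\alpha)\le2\langle v,y^\circ-y\rangle\le2\langle\dot x,y^\circ-y\rangle=O(\sqrt\gamma).$$
For small $\gamma$ this time is a new checkpoint. There $\theta$ has increased by at least $\kappa\ell/4$, and $\alpha$ by at most $\varepsilon$. A bounded number of repetitions proves the lemma. ∎

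**Proof of Lemma 6.** (a) Let $g\sim N(0,1)$. For $y\in\mathcal C_{\alpha_0}$,
$$\|r\|^2\le\|A\|^2\|m-\operatorname{clip}(m,\alpha_0)\|^2\to\mathbb E(|g|-c_0)_+^2<\operatorname{Var}|g|=1-2/\pi .$$
Also $V\le\alpha_0^2\sum_ih_i\to0$. Substituting these bounds and (6) into $G=\langle r,b\rangle-\|r\|^2-V$ proves (a).

(b) Let $I=\{i:|m_i|>\beta\}$. The center of $K_\beta$ is $z_\beta=\beta\operatorname{sign}(m)\odot\mathbf 1_I$, and
$$Az_\beta=\tau b+A(z_\beta)_\perp,\qquad\tau=\langle m,z_\beta\rangle/\|m\|^2\in[0,1].$$
At any single level chosen from $m$, Lemma 4 gives $\|A(z_\beta)_\perp\|=O_P(\sqrt{n/d})$. For levels at most $\epsilon/d$ apart, the empirical law of the $dm_i$ gives $\|z_\beta-z_{\beta'}\|^2\le(C\epsilon+o_P(1))/d$. A finite grid and $\|A\|=O_P(\sqrt d)$ then show that $A(z_\beta)_\perp\to0$ uniformly in $\beta$.

Since $\mathbb P(|g|>c_0)<1/2$, we have $|I|\le d/2$. For every unit $\mu$, Lemma 3 gives
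$$\sum_{i\notin I}|a_i^\top\mu|\ge\|A^\top\mu\|_1-\sqrt{d/2}\,\|A^\top\mu\|\ge0.08\,d .$$
So $AK_\beta$ contains the ball of radius $0.08\,\beta d$ about $Az_\beta$. This proves (b). ∎

## E. Proof of Theorem 4

### E.1 Additional Notation

Almost surely, any $n$ columns of $A$ are linearly independent. For $0<\alpha<\alpha^*$, let $y(\alpha)$ minimize $\|b-Ay\|$ over $[-\alpha,\alpha]^d$, and let $r(\alpha)\ne0$ be its residual. The optimality conditions give $y_i(\alpha)=\alpha\operatorname{sign}(a_i^\top r(\alpha))$, except on at most $n-1$ independent columns. Hence $y(\alpha)$ is unique and continuous in $\alpha$. Put
$$\Gamma(\alpha)=G(y(\alpha),\alpha)=\alpha\|A^\top r(\alpha)\|_1-V .$$

Let $k=n-1$ and $N=d-k$. We define a reference law $\mathbb Q$ under which the following are independent:

- a $k\times k$ matrix $B$ with density proportional to $(\det B)^2e^{-\|B\|_F^2/2}$;
- a vector $u$ uniform on $(-1,1)^k$, and a vector $\xi\sim N(0,I_k)$;
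- a sum $R$ of $N$ independent copies of $|N(0,1)|$.

Under $\mathbb Q$, the matrix $B^\top B$ is Wishart with $k+2$ degrees of freedom. Its diagonal entries are independent $\chi^2_{n+1}$ variables, and $\mathbb E(B^\top B)^{-1}=I$. Thus $\zeta=B^{-1}\xi$ satisfies $\mathbb E\zeta_i^2=1$.

### E.2 Key Lemmas

Lemmas 7 and 8 assume the hypotheses of Theorem 4.

**Lemma 7 (Law of the unsaturated coordinates).** *With high probability, $y^*$ is unique and there is a set $F$ of size $k$ with the following structure. Let $\lambda$ be the unit normal to the columns of $A_F$ with $c:=\langle\lambda,b\rangle>0$, and let $s_j=\operatorname{sign}(a_j^\top\lambda)$. There are variables $(B,u,\xi,R)$, with law within total variation distance $o(1)$ of $\mathbb Q$, such that*
$$y_F^*=\alpha^*u,\qquad y_j^*=\alpha^*s_j\ \ (j\notin F),\qquad R=\|A^\top\lambda\|_1,\qquad\alpha^*=c/R,$$
$$A_F^\top A_F=B^\top B,\qquad q:=A_F^+b=(c/R)\,(u-\sqrt N\zeta).$$
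*Moreover, $c\to1$ and $d\alpha^*\to\sqrt{\pi/2}$.*

**Lemma 8 (Frozen signs are correct).** *With high probability, $y(\alpha)\in K_\alpha^-$ for all $\alpha\in[\alpha_0,\alpha^*)$.*

**Lemma 9 (Local stability).** *Let $\bar\alpha<\alpha^*$. Suppose that for $\alpha$ near $\bar\alpha$ the set $F=\{i:a_i^\top r(\alpha)=0\}$ is constant and $|y_i(\alpha)|<\alpha$ on $F$. Suppose also that $\Gamma(\bar\alpha)=0>\Gamma'(\bar\alpha)$. Then there is $\varepsilon>0$ such that the following holds for all small $\gamma$. From any state with*
$$|\alpha-\bar\alpha|\le\varepsilon,\qquad\|r\|^2\le\|r(\alpha)\|^2+\varepsilon,$$
*the pair $(y,\alpha)$ converges to $(y(\bar\alpha),\bar\alpha)$, uniformly over trajectories.*

### E.3 Completing the Proof of Theorem 4

Write $\alpha=(1-\delta)\alpha^*$, and let $\delta_1=5n\bar h/d^2$. For $0\le\delta\le\delta_1$, consider the candidate
$$y_F=\alpha u+\delta q,\qquad y_j=\alpha s_j\quad(j\notin F). \tag{8}$$
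Since $A_Fq=b-c\lambda$, its residual is $\delta c\lambda$.

We first check that (8) is feasible. By Lemma 7, with high probability $\alpha\ge1/d$ and $|q_i|\le2(1+|\zeta_i|)/\sqrt d$. Hence
$$\delta|q_i|/\alpha\le\epsilon_i:=2\delta_1\sqrt d\,(1+|\zeta_i|),\qquad \sum_i\mathbb E_{\mathbb Q}\epsilon_i\le4n\delta_1\sqrt d\to0 .$$
The limit uses $n^2=o(d)$. Under $\mathbb Q$, the vector $u$ is uniform and independent of $\zeta$. So, with high probability, $|u_i|+\epsilon_i<1$ for all $i$. Then (8) satisfies the optimality conditions, and it equals $y(\alpha)$ for $0<\delta\le\delta_1$.

Next we locate the zero of $\Gamma$. On this range, $\Gamma=c^2\delta(1-\delta)-V(\delta)$, where
$$V(0)=\alpha^{*2}\sum_{i\in F}h_i(1-u_i^2)>0,$$
$$|V'(\delta)|\le\sum_{i\in F}h_i\big(4\alpha^{*2}+2\alpha^*|q_i|\big)=O_P(n\bar h/d^{3/2})\to0 .$$
Thus $\Gamma$ is negative at $\delta=0$, and its derivative in $\delta$ is $1+o_P(1)$, uniformly on $[0,\delta_1]$.

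Now let $\delta\ge\delta_1$ and $\alpha\ge\alpha_0$. Then $\|r(\alpha)\|\ge\langle\lambda,r(\alpha)\rangle\ge c-\alpha R=c\delta$. At most $n-1$ coordinates contribute to $V$, so Lemma 3 gives
$$\Gamma(\alpha)\ge(2/\pi-o_P(1))\,\delta_1-2n\bar h/d^2>0 .$$
Therefore $\Gamma$ has a unique zero $\bar\alpha=(1-\bar\delta)\alpha^*$ in $[\alpha_0,\alpha^*)$. It is positive to the left of this zero, $\Gamma'(\bar\alpha)<0$, and $\bar\delta=(1+o_P(1))V(0)$.

By Lemma 8, $\Phi(\alpha)=\|r(\alpha)\|^2$ and $\mathcal C_\alpha=\{y(\alpha)\}$ for $\alpha_0<\alpha<\alpha^*$. Lemma 6(a) covers the level $\alpha_0$. Take $\varepsilon<\bar\alpha-\alpha_0$ as in Lemma 9, and apply Lemma 5 with $\beta_1=\bar\alpha-\varepsilon$. Lemma 9 then proves (a), with $\bar y=y(\bar\alpha)$.

Part (b) follows from (8), $\max_i\epsilon_i\to0$ and $\alpha^*/\alpha_0\to\pi/2$. Finally,
$$\bar{\mathcal E}=c^2\bar\delta^2+V(\bar\delta)=c^2\bar\delta=(1+o_P(1))\,\frac{\pi}{2d^2}\sum_{i\in F}h_i(1-u_i^2),$$
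and Lemma 7 gives (c). ∎

### E.4 Deferred Proofs of Key Lemmas

**Proof of Lemma 7.** Fix a set $F$ of size $k$, and define $\lambda,c,s_j$ from it. Identify $b^\perp$ with $\mathbb R^k$. Write $\lambda=c(b+z)$ with $z\in b^\perp$, so that $c=(1+\|z\|^2)^{-1/2}$. The planar rotation taking $b$ to $\lambda$ restricts to an isometry $O:b^\perp\to\lambda^\perp$ with $O^\top b=-cz$. Define $B,R,\xi$ by
$$A_F=OB,\qquad W:=\sum_{j\notin F}s_ja_j=R\lambda-\sqrt N\,O\xi .$$

The linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.1) decomposes Lebesgue measure on $k$ vectors in $\mathbb R^{k+1}$ into the uniform law of their span and a multiple of $|\det B|\,dB$. Hence $z$ and $B$ are independent, with densities
$$\frac{\omega_n}{(1+\|z\|^2)^{n/2}}\qquad\text{and}\qquad\frac{|\det B|\,\varphi(B)}{\mu_k}.$$
Here $\varphi$ is the standard Gaussian density and $\mu_k=\int|\det B|\varphi$. In terms of Euler's gamma function $\Gamma_{\!E}$, we have $\omega_n=\Gamma_{\!E}(n/2)\pi^{-n/2}$ and $\mu_k=2^{k/2}\Gamma_{\!E}(n/2)\pi^{-1/2}$. Thus $\omega_n/\mu_k=(2\pi)^{-k/2}$. The pair $(R,\xi)$ is independent of $(z,B)$ and has the same law as under $\mathbb Q$.

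The equation $A_Fu+W=tb$ has the solution
$$t=R/c,\qquad u=B^{-1}(\sqrt N\xi-Rz).$$
Let $E_F$ be the event that $u\in(-1,1)^k$. Any interpolant $y$ satisfies $c=\langle A^\top\lambda,y\rangle\le R\|y\|_\infty$, and equality forces $y_j=s_j/t$ off $F$. So on $E_F$, the vector $(u,s)/t$ is the unique minimizer $y^*$. In particular, the events $E_F$ are almost surely disjoint. The formula for $q$ follows from $A_F^+b=-cB^{-1}z$.

Change variables from $z$ to $u$. The Jacobian is $|\det B|R^{-k}$. Sum over the $\binom dk$ choices of $F$, and use $\int(\det B)^2\varphi=k!$. On $\bigcup_FE_F$, the resulting sub-probability law of $(B,u,\xi,R)$ has the following density with respect to $\mathbb Q$:
$$L=d(d-1)\cdots(d-k+1)\,\Big(\frac{c_0}R\Big)^{k}\,(1+\|z\|^2)^{-n/2},\qquad z=\frac{\sqrt N\xi-Bu}R .$$

Under $\mathbb Q$, we have $R=c_0d\,(1+O_P(d^{-1/2}))$ and $\|z\|^2=O_P(n/d)$. Since $n^2=o(d)$, it follows that $L\to1$ in probability. As $\mathbb E_{\mathbb Q}L\le1$,
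$$\mathbb E_{\mathbb Q}|1-L|\le2\,\mathbb E_{\mathbb Q}(1-L)_+\to0 .$$
This proves that some $E_F$ occurs with high probability, and it gives the total variation claim. The limits of $c$ and $d\alpha^*$ follow. ∎

**Proof of Lemma 8.** Let $\mu=r(\alpha)/\|r(\alpha)\|$. The optimality conditions give
$$\langle\mu,b\rangle-\alpha\|A^\top\mu\|_1=\|r(\alpha)\|\ge\langle b,r(\alpha)\rangle\ge1-\alpha\|A^\top b\|_1 .$$
With high probability $\alpha^*\le2/d$, and then
$$\nu(b)-\nu(\mu)\ge d\|\mu-b\|^2/4 .$$
By Lemma 3 and Markov's inequality, the probability that this holds for some unit $\mu$ with $t<\|\mu-b\|\le2t$ is at most $32\sqrt{n/d}/t$. Summing over dyadic $t$ gives $\sup_\alpha\|\mu-b\|=O_P(\sqrt{n/d})$.

Also $dm=A^\top\mu_0$, where $\mu_0=d(AA^\top)^{-1}b=b+O_P(\sqrt{n/d})$. Hence
$$\sup_\alpha\max_i|a_i^\top\mu-dm_i|=O_P\Big(\sqrt{n\bar h/d}\Big)\to0 .$$
Since $d\alpha_0\to c_0>0$, the numbers $a_i^\top r(\alpha)$ and $m_i$ have the same sign whenever $|m_i|\ge\alpha_0$. ∎

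**Proof of Lemma 9.** Constants here depend on $A,b$ but not on $\gamma$. For $j\notin F$, let $s_j=\operatorname{sign}y_j(\bar\alpha)$, and put $W=\sum_{j\notin F}s_ja_j$. Choose a neighborhood $\mathcal N$ of $(y(\bar\alpha),\bar\alpha)$ on which $|y_i|<\alpha$ for $i\in F$, while $s_jy_j>0$ and $s_jv_j\ge c_1>0$ for $j\notin F$.

In one unit of time, $\alpha$ moves by $O(\gamma)$, and by (4) the quantity $\|r\|^2$ grows by at most $O(\gamma)$. By compactness and the uniqueness of $y(\bar\alpha)$, small $\varepsilon$ and $\gamma$ therefore keep $(y,\alpha)$ arbitrarily close to $(y(\bar\alpha),\bar\alpha)$ during this time.

For $j\notin F$, the difference $s_jx_j-\alpha$ increases at rate at least $c_1/2$ whenever it is negative. So after one unit of time $y_j=\alpha s_j$ for all $j\notin F$, and this persists while the state remains in $\mathcal N$.

Put $e=x_F-y_F(\alpha)$, where $y_F(\alpha)=A_F^+(b-\alpha W)$. Then $r=r(\alpha)-A_Fe$, and
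$$\dot e=-A_F^\top A_Fe+\dot\alpha A_F^+W .$$
For $j\notin F$, we have almost everywhere $\dot x_j=\dot\theta y_j$ if $|x_j|=\alpha$, and $\dot x_j=0$ otherwise. Thus $U=\alpha\langle W,r\rangle-\vartheta\dot\theta$ for some $\vartheta(t)\in[0,d\alpha^2]$. It follows that
$$\dot\theta=\frac{\gamma\,(\Gamma(\alpha)+O(\|e\|))}{1+\gamma\vartheta}.$$
Let $\Delta=|\alpha-\bar\alpha|$. Since $\Gamma'(\bar\alpha)<0$ and $A_F$ has full column rank, we obtain, after shrinking $\mathcal N$,
$$\dot\Delta\le\gamma(-c_2\Delta+C\|e\|),\qquad\tfrac d{dt}\|e\|\le-c_3\|e\|+C\gamma(\Delta+\|e\|).$$
For small $\gamma$, the function $\mathcal L=\Delta+\frac{c_2}{2C}\|e\|$ therefore satisfies $\dot{\mathcal L}\le-\frac{c_2}2\gamma\mathcal L$. Its small sublevel sets lie in $\mathcal N$ and are invariant. The trajectory converges exponentially, with constants that do not depend on the trajectory. ∎
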